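# A sharp K-functional estimate for the Pure Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

The error of the Pure Greedy Algorithm is estimated, for any element of a Hilbert space and any dictionary, by a weighted mean of the element's K-functional. The estimate cannot be improved: for every possible order of decay of the K-functional to zero, one function attains it, up to absolute constants, at all steps. Consequences include the exact order of the error on the real interpolation spaces, with a logarithmic factor at the critical index, and an estimate for noisy data with leading constant one and the best possible exponent.

## 1. Introduction

A simple way to approximate a function by a few terms of a redundant system is to subtract its best one-term approximation and then repeat this on the remainder. In signal processing the procedure is called matching pursuit, and in statistics it underlies projection pursuit and boosting. Its worst rate of convergence is known for functions in the convex hull of the system. However, most functions do not lie in any multiple of that hull, and a small perturbation can destroy membership. Since the procedure is nonlinear and discontinuous, its behavior on these functions cannot be deduced by interpolation of operators. This paper determines that behavior.

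Let $H$ be a real Hilbert space. A *dictionary* is a set $\mathcal D\subset H$ of unit vectors with $\mathcal D=-\mathcal D$. We write $|h|_{\mathcal A_1}$ for the least $M$ such that $h$ lies in $M$ times the closed convex hull of $\mathcal D$, and $\mathcal A_1(\mathcal D)$ for the space on which this quantity is finite. Note that $\|h\|\le |h|_{\mathcal A_1}$. Unless a dependence is indicated, $C$ and the constants implied by $\asymp$ are absolute.

**Pure Greedy Algorithm**

Put $f_0:=f$. For $n\ge0$, choose $g_n\in\mathcal D$ maximizing $\langle f_n,g\rangle$, and put
$$c_n:=\langle f_n,g_n\rangle,\qquad f_{n+1}:=f_n-c_ng_n .$$
The approximant after $m$ steps is $G_m(f):=f-f_m$.

As is customary, the maxima are assumed to be attained. All our results hold however ties are resolved.

### 1.1. *Known estimates*

DeVore and Temlyakov [3, theorem 3.6] proved that
$$\|f-G_m(f)\|\le |f|_{\mathcal A_1}m^{-1/6},\qquad f\in\mathcal A_1(\mathcal D). \tag{1.1}$$
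With a constant factor allowed, the exponent was raised to $11/62$ by Konyagin and Temlyakov [5], and then by Sil'nichenko [10] to
$$\alpha:=\frac{\gamma}{2(2+\gamma)}=0.182\ldots,$$
where $\gamma\in(1.15,1.16)$ is the root of
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma . \tag{1.2}$$
Building on examples of Livshitz and Temlyakov [9] and Livshits [8], Klusowski and Siegel [4] showed that no exponent larger than $\alpha$ is valid on $\mathcal A_1(\mathcal D)$ for all dictionaries.

For a general $f\in H$, the natural measure of regularity is the K-functional
$$K(f,t):=\inf_{h\in\mathcal A_1(\mathcal D)}\big\{\|f-h\|+t|h|_{\mathcal A_1}\big\},\qquad t>0 .$$
Barron, Cohen, Dahmen and DeVore [1] showed that the approximants $G_m^o(f)$ of the Orthogonal Greedy Algorithm satisfy
$$\|f-G^o_m(f)\|^2\le\|f-h\|^2+4|h|_{\mathcal A_1}^2m^{-1},\qquad h\in\mathcal A_1(\mathcal D). \tag{1.3}$$
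In particular, their error is at most $2K(f,m^{-1/2})$.

The information about the Pure Greedy Algorithm is less complete. Livshits [6,7] obtained estimates on scales of classes larger than $\mathcal A_1(\mathcal D)$, and found that the algorithm has optimal order when the class is large enough. Temlyakov [12] (see also [11]) observed that the proof of (1.1) gives
$$\|f-G_m(f)\|\le C\|f\|^{1-\theta}|f|_{\mathcal A_1}^{\theta}m^{-\theta/2} \tag{1.4}$$
with $C=1$ for $\theta\le1/3$, and asked whether larger $\theta$ are possible. He studied stability under noise in [13].

### 1.2. *Estimates for arbitrary functions*

We call a function $\omega:(0,1]\to(0,\infty)$ a *modulus* if $\omega(t)$ is nondecreasing, $\omega(t)/t$ is nonincreasing, and $\omega(0+)=0$. The K-functional of any nonzero element of the closed span of $\mathcal D$ is a modulus. For any nonnegative function $\omega$, let
$$\Omega_m(\omega):=m^{-\alpha}\sum_{k=1}^m k^{\alpha-1}\omega(k^{-1/2}).$$
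To allow for a noise level $\varepsilon\ge0$, we also define
$$K_\varepsilon(f,t):=\inf_{h\in\mathcal A_1(\mathcal D)}\Big\{\big(\|f-h\|^2-\varepsilon^2\big)_+^{1/2}+t|h|_{\mathcal A_1}\Big\},$$
so that $K_0=K$.

**Theorem 1.1**

For every dictionary $\mathcal D$, every $f\in H$ and every $m\ge1$,
$$\|f-G_m(f)\|\le Cm^{-\alpha}\sum_{k=1}^mk^{\alpha-1}K(f,k^{-1/2}). \tag{1.5}$$
More generally, for every $\varepsilon\ge0$,
$$\|f-G_m(f)\|^2\le\varepsilon^2+C\,\Omega_m\big(K_\varepsilon(f,\cdot)\big)^2 . \tag{1.6}$$

**Theorem 1.2**

Let $H$ be separable and infinite dimensional. For every modulus $\omega$ there are a dictionary $\mathcal D$ with dense span and an $f\in H$ such that
$$K(f,t)\asymp\omega(t),\quad 0<t\le1,\qquad\text{and}\qquad \|f-G_m(f)\|\asymp\Omega_m(\omega),\quad m=1,2,\dots .$$
The constants do not depend on $\omega$.

Thus, up to a constant, (1.5) is the best estimate that can be drawn from the size of the K-functional. The case $\omega(t)=t$ contains the results of [10] and [4]. We list what the remaining cases give.

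First, the condition $K(f,\cdot)\le\omega$ guarantees the rate $O(m^{-\alpha})$ for all dictionaries if and only if
$$\int_0^1\omega(t)\,t^{-2\alpha-1}\,dt<\infty . \tag{1.7}$$
This is a much weaker requirement than $f\in\mathcal A_1(\mathcal D)$, which means $K(f,t)=O(t)$.

Second, the contributions of different scales to the error really do add up. If $K(f,t)\asymp t^{2\alpha}$, the error can be of order $m^{-\alpha}\ln(m+1)$ for all $m$. We find the exact order of the worst error on every real interpolation space between $H$ and $\mathcal A_1(\mathcal D)$, and determine which of these spaces are characterized by the greedy errors (theorems 3.3, 3.4 and 4.6).

Third, (1.3) has the counterpart
$$\|f-G_m(f)\|^2\le\|f-h\|^2+C|h|^2_{\mathcal A_1}m^{-2\alpha},\qquad f\in H,\quad h\in\mathcal A_1(\mathcal D). \tag{1.8}$$
Also, (1.4) holds with an absolute constant precisely for $0\le\theta\le2\alpha=0.365\ldots$. We do not decide whether this constant can be taken to be one.

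Theorem 1.1 is proved in section 2 and applied in section 3. Theorem 1.2 is proved in section 4. The proofs do not use the results quoted in section 1.1.

## 2. Proof of theorem 1.1

Fix $f$ and $\varepsilon$, and put
$$s_n:=\sum_{k<n}c_k,\qquad F_n:=\|f_n\|^2-\varepsilon^2,\qquad \Phi_n:=\langle f_n,f\rangle-\varepsilon^2 .$$
The definition of the algorithm gives
$$F_{n+1}=F_n-c_n^2,\qquad |\langle f_n,h\rangle|\le c_n|h|_{\mathcal A_1},\qquad |f_k-f_n|_{\mathcal A_1}\le s_n-s_k\quad(k\le n). \tag{2.1}$$

Suppose that $N\ge1$, that $F_N>0$, and that $c_0,\dots,c_{N-1}>0$. For $n<N$ and $s_n\le s<s_{n+1}$, define
$$c(s):=c_n,\qquad\Phi(s):=\Phi_n,\qquad E(s):=F_n^{1/2},\qquad F(s):=F_n-c_n(s-s_n),$$
and let $F(s_N):=F_N$. Then $F$ is continuous, positive and decreasing, and $F'=-c$ between the nodes. Since $E(s)^2\le F(s)+sc(s)$, the Cauchy–Schwarz inequality shows that, for $0<2\sigma\le s_N$,
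$$\int_\sigma^{2\sigma}c(s)\,ds\le F(\sigma),\qquad\int_\sigma^{2\sigma}E(s)\,ds\le\sigma\sqrt{3F(\sigma)} . \tag{2.2}$$

Our first lemma compares an upper and a lower bound for $\langle f_k,f_n\rangle$. The idea of comparing residuals at two different steps is due to Konyagin and Temlyakov [5] and Sil'nichenko [10]. Here it is put in the form of a linear inequality that needs no regularity of $f$.

**Lemma 2.1**

For $0<T\le s_N$,
$$P(T):=\max_{0\le s\le T}s^\gamma F(s)\le2\int_0^Ts^{\gamma-1}\Phi(s)_+\,ds .$$

*Proof*

Let $a:=(1+\gamma)^{1/(2+\gamma)}$. Then $1<a<1.3$ and $\gamma\ln a<0.3$. Since $a^{-1-\gamma}=a/(1+\gamma)$, equation (1.2) says that
$$1-\gamma(a-1)=\gamma a^{-1-\gamma}. \tag{2.3}$$
For $k\le n$, (2.1) gives
$$F_k-c_k(s_n-s_k)\le\langle f_k,f_n\rangle-\varepsilon^2\le\Phi_n+c_ns_k .$$
If $s\in[s_k,s_{k+1})$ and $as\in[s_n,s_{n+1})$, the left side is at least $F_k-c_k(as-s_k)=F(s)-(a-1)sc(s)$. Therefore
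$$F(s)\le(a-1)sc(s)+sc(as)+\Phi(as),\qquad 0\le s<s_N/a. \tag{2.4}$$

Let $J(u):=\int_0^us^{\gamma-1}F(s)\,ds$. Integration by parts gives $\int_0^us^\gamma c(s)\,ds=\gamma J(u)-u^\gamma F(u)$. For $u\le T$, we multiply (2.4) by $s^{\gamma-1}$ and integrate over $(0,u/a)$ to get
$$J(u/a)\le\gamma(a-1)J(u/a)+a^{-1-\gamma}\big(\gamma J(u)-u^\gamma F(u)\big)+a^{-\gamma}\int_0^us^{\gamma-1}\Phi(s)\,ds .$$
By (2.3), this is the same as
$$u^\gamma F(u)\le\gamma\big(J(u)-J(u/a)\big)+a\int_0^us^{\gamma-1}\Phi(s)\,ds .$$
The first term on the right is at most $\gamma P(T)\ln a\le0.3P(T)$. Taking the maximum over $u$ proves the lemma. □

The next lemma bounds $\Phi_n$ by means of an approximation to $f$ and a later step of the algorithm.

**Lemma 2.2**

Let $\eta,B\ge0$, and suppose that $|h|_{\mathcal A_1}\le B$ and $\|f-h\|^2\le\varepsilon^2+\eta^2$. Then, for all $n$,
$$F_n+\|h-G_n(f)\|^2\le\eta^2+2c_n(B+s_n). \tag{2.5}$$
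If $n\le l$, $F_l\ge0$ and $\Delta:=(F_l+2c_l(B+s_l))^{1/2}$, then
$$\Phi_n\le c_nB+\tfrac12\eta^2+F_n^{1/2}(\eta+2\Delta). \tag{2.6}$$

*Proof*

Let $e:=f-h$, so that $f_n-e=h-G_n(f)$. The identity
$$\|f_n\|^2+\|f_n-e\|^2=\|e\|^2+2\langle f_n,f_n-e\rangle$$
and (2.1) give (2.5). In particular, $\|f_l-e\|\le\eta+\Delta$. We also have
$$\|f_n-f_l\|^2=F_n-F_l-2\langle f_l,f_n-f_l\rangle\ge F_n-\Delta^2 .$$
Hence $\|f_n-e\|\ge F_n^{1/2}-\eta-2\Delta$. The inequality $x^2-y^2\le2x(x-y)$ now yields
$$F_n-\|f_n-e\|^2\le2F_n^{1/2}(\eta+2\Delta).$$
We obtain (2.6) by inserting this in
$$\Phi_n=\langle f_n,h\rangle+\tfrac12\big(\|e\|^2-\varepsilon^2\big)+\tfrac12\big(F_n-\|f_n-e\|^2\big).\qquad\square$$

*Proof of theorem 1.1*

It suffices to prove (1.6). Write $K(t):=K_\varepsilon(f,t)$. This function is nondecreasing, and $K(t)/t$ is nonincreasing. We may assume that $F_m>0$. If $c_k=0$ for some $k<m$, then (2.5) shows that $F_m^{1/2}\le K(m^{-1/2})\le\Omega_m(K)$. So we also assume that $c_0,\dots,c_{m-1}>0$.

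Since $c_0^2<F_0$, (2.5) gives $F_0\le\eta^2+2F_0^{1/2}B$, and so $F_0^{1/2}\le\eta+2B$, for all $\eta,B$ as in lemma 2.2. Together with the choice $h=0$, this shows that
$$K(t)\le F_0^{1/2}\le2K(1),\qquad t>0. \tag{2.7}$$
In particular $K(1)>0$, and therefore $K$ is positive everywhere. Define
$$\Psi(t):=t^{2\alpha}\int_t^\infty K(u)u^{-2\alpha-1}\,du=\int_1^\infty K(tu)u^{-2\alpha-1}\,du .$$
Then $\Psi(t)$ is nondecreasing, $t^{-2\alpha}\Psi(t)$ is nonincreasing, and $\Psi\ge2K$. Splitting the first integral at the points $k^{-1/2}$, and using (2.7) for $u\ge1$, we find that $\Psi(m^{-1/2})\le C\Omega_m(K)$. It is therefore enough to bound
$$M:=\max_{0\le k\le m}\frac{F_k^{1/2}}{\Psi((k+1)^{-1/2})}$$
by an absolute constant.

Assume that $M\ge8^\gamma$, and let the maximum be attained at $k=N$. By (2.7), $N\ge1$. We multiply $f$ and $\varepsilon$ by a positive number so that $F_N=1$, and put
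$$S:=(N+1)^{1/2},\qquad T:=SM^{-1/\gamma}\le S/8 .$$
Then $\Psi(1/S)=1/M$. We shall estimate $F(T)$ from both sides.

*The first step.* The choice of $N$ and the monotonicity of $t^{-2\alpha}\Psi(t)$ give
$$F_k\le\big(S^2/(k+1)\big)^{2\alpha},\qquad 0\le k\le N .$$
In particular, $F_{N-1}\le2$ and $c_{N-1}^2=F_{N-1}-1\le2\alpha/N\le S^{-2}$. For $k<N$, the Cauchy–Schwarz inequality on dyadic blocks gives
$$s_{k+1}\le\sum_{i\ge0:\ 2^i\le k+1}2^{i/2}F_{2^i-1}^{1/2}\le CS^{2\alpha}(k+1)^{1/2-\alpha}.$$
Since $\gamma(1/2-\alpha)=2\alpha$ and $2\alpha(2+\gamma)=\gamma$, we arrive at
$$F_{N-1}\le2,\qquad c_{N-1}\le1/S,\qquad s_N\le CS,\qquad F(s)\le C(S/s)^\gamma\quad(0<s\le s_N). \tag{2.8}$$

*The second step.* Choose $h,\eta,B$ as in lemma 2.2 with $\eta+B/S\le2K(1/S)\le1/M$. Then $\eta\le1/2$ and $B\le T$. As $F_n\ge1$ for $n\le N$, (2.5) gives
$$c_n\ge\frac1{4(T+s_n)},\qquad n<N.$$
Taking $n=N-1$ and using (2.8), we get $T+s_N\ge S/4\ge2T$. Thus $T\le s_N$, and
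$$F(T)\ge\int_T^{s_N}\frac{ds}{4(T+s)}\ge\frac14\ln\frac{M^{1/\gamma}}8 . \tag{2.9}$$

*The third step.* For $i\ge1$, put
$$\sigma_i:=2^{-i}T,\qquad\lambda_i:=(S/\sigma_i)^{\gamma/2},\qquad t_i:=\lambda_i/\sigma_i,\qquad\kappa_i:=K(t_i)/\lambda_i .$$
We have $\lambda_i=(St_i)^{2\alpha}$, and the intervals $[t_i,2t_i]$ are disjoint subsets of $[1/S,\infty)$. Hence
$$\sum_{i\ge1}\kappa_i\le C\Psi(1/S)=C/M. \tag{2.10}$$

For a given $i$, choose $h,\eta,B$ with $\eta+t_iB\le2K(t_i)$. Then $\eta\le2\kappa_i\lambda_i$ and $B\le2\kappa_i\sigma_i$. Moreover, $B\le2K(t_i)/t_i\le2SK(1/S)\le S$. By (2.8), the number $\Delta$ corresponding to $l=N-1$ is at most $C$. Now (2.6) and (2.2) give
$$\int_{\sigma_i}^{2\sigma_i}\Phi(s)_+\,ds\le BF(\sigma_i)+\tfrac12\sigma_i\eta^2+\sigma_i\sqrt{3F(\sigma_i)}\,(\eta+C)\le C\sigma_i\Big(\kappa_i\lambda_i^2+\sqrt{F(\sigma_i)}\Big).$$
In the last inequality we used $F(\sigma_i)\le C\lambda_i^2$ and $\kappa_i\le C$.

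We multiply by $(2\sigma_i)^{\gamma-1}$ and sum over $i$. Since $\sigma_i^\gamma\lambda_i^2=S^\gamma$ and $\sigma_i^\gamma F(\sigma_i)\le P(T)$, lemma 2.1 and (2.10) yield
$$P(T)\le CS^\gamma/M+CT^{\gamma/2}P(T)^{1/2}.$$
But $S^\gamma/M=T^\gamma$. Hence $P(T)\le CT^\gamma$, and so $F(T)\le C$. Comparison with (2.9) shows that $M\le C$. □

## 3. Upper bounds for noisy data and for interpolation spaces

To apply theorem 1.1 we need two elementary facts about the means $\Omega_m$.

**Lemma 3.1**

If $n\ge1$ is real and $\omega(t)=\min(1,t\sqrt n)$, then
$$\Omega_m(\omega)\le C\min\big(1,(n/m)^\alpha\big). \tag{3.1}$$
If $\omega\ge0$ is nondecreasing, $\omega(t)/t$ is nonincreasing and $4^{j-1}<m\le4^j$, then
$$\Omega_m(\omega)\asymp\sum_{i=0}^j4^{(i-j)\alpha}\omega(2^{-i}). \tag{3.2}$$

*Proof*

For (3.1), use $\sum_{k\le x}k^{\alpha-1}\le Cx^\alpha$ and $\sum_{k>x}k^{\alpha-3/2}\le Cx^{\alpha-1/2}$, which hold for $x\ge1$. For (3.2), group the indices $k$ between consecutive powers of $4$ and use $\omega(t)\le\omega(2t)\le2\omega(t)$. □

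**Theorem 3.2**

For every dictionary, (1.8) holds, and (1.4) holds for $0\le\theta\le2\alpha$.

*Proof*

If $\varepsilon=\|f-h\|$, then $K_\varepsilon(f,t)\le t|h|_{\mathcal A_1}$. So (1.8) follows from (1.6) and (3.1) with $n=1$.

If $0\ne f\in\mathcal A_1(\mathcal D)$, then $K(f,t)\le\|f\|\min(1,t\sqrt n)$ with $n:=|f|^2_{\mathcal A_1}/\|f\|^2$. Since $\min(1,(n/m)^\alpha)\le(n/m)^{\theta/2}$, (1.4) follows from (1.5) and (3.1). □

Neither the exponent in (1.8) nor the upper limit for $\theta$ can be raised, because either change would give an exponent larger than $\alpha$ on $\mathcal A_1(\mathcal D)$.

For $0<r<1/2$ and $0<q\le\infty$, let $\mathcal B^r_q(\mathcal D)$ be the real interpolation space $(H,\mathcal A_1(\mathcal D))_{2r,q}$, with the quasi-norm
$$|f|_{\mathcal B^r_q}:=\big\|\big(4^{jr}K(f,2^{-j})\big)_{j\ge0}\big\|_{\ell_q}.$$
We put
$$\rho_m(r,q):=\begin{cases}m^{-r},&r<\alpha,\\ m^{-\alpha}\,(\ln(m+1))^{(1-1/q)_+},&r=\alpha,\\ m^{-\alpha},&r>\alpha.\end{cases}$$

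**Theorem 3.3**

For every dictionary and every $f\in\mathcal B^r_q(\mathcal D)$,
$$\|f-G_m(f)\|\le C(r,q)\,|f|_{\mathcal B^r_q}\,\rho_m(r,q).$$

*Proof*

For $4^{j-1}<m\le4^j$, (1.5) and (3.2) give
$$4^{jr}\|f_m\|\le C\sum_{i=0}^j4^{(i-j)(\alpha-r)}\,4^{ir}K(f,2^{-i}). \tag{3.3}$$
Apply Hölder's inequality if $q>1$, and the embedding $\ell_q\subset\ell_1$ if $q\le1$. □

Below the critical index there is a converse. The resulting statement is an analogue, for arbitrary dictionaries, of the Stechkin-type theorem for orthonormal bases in [3, theorem 1.1].

**Theorem 3.4**

Let $0<r<\alpha$ and $0<q\le\infty$. For every dictionary,
$$\sum_{m=1}^\infty\big[m^r\|f-G_m(f)\|\big]^q\frac1m<\infty\quad\Longleftrightarrow\quad f\in\mathcal B^r_q(\mathcal D), \tag{3.4}$$
where for $q=\infty$ the left side means $\sup_m m^r\|f-G_m(f)\|<\infty$.

*Proof*

Since $\|f_m\|$ is nonincreasing, the left side of (3.4) says that $(4^{jr}\|f_{4^j}\|)_{j\ge0}\in\ell_q$. Convolution with a decreasing geometric sequence is bounded on $\ell_q$, so (3.3) gives one implication.

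For the other, take $h=G_{4^j}(f)$ in the definition of $K$. The sum of the $c_k$ with $4^i\le k<4^{i+1}$ is at most $2^{i+1}\|f_{4^i}\|$. Hence
$$4^{jr}K(f,2^{-j})\le4^{-j(1/2-r)}\|f\|+2\sum_{i=0}^j4^{(i-j)(1/2-r)}\,4^{ir}\|f_{4^i}\|,$$
and the same convolution argument applies. □

## 4. Lower estimates for a prescribed K-functional

This section contains the proof of theorem 1.2. We take three ideas from the examples in [9], [8] and [4]. The coefficients $c_n$ are prescribed in advance. The inner product of the residual with an old dictionary element is kept proportional to $c_n$. Auxiliary elements, which the algorithm never selects, supply the regularity of the target. Unlike those papers, we write down the Gram matrix explicitly. This allows us to work at the exponent $\alpha$ itself and to perturb the coefficients at every scale.

We start with a standard discretization of moduli (see [2]), whose short proof we include.

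**Lemma 4.1**

For every modulus $\omega$ there are numbers $\mu_j\ge0$, $j\ge0$, such that $\mu_0>0$, each later nonzero term is at most half the preceding nonzero term, and
$$\frac14\sum_j\mu_j\min(1,2^jt)\le\omega(t)\le C\sup_j\mu_j\min(1,2^jt),\qquad0<t\le1. \tag{4.1}$$

*Proof*

Let $\omega_j:=\omega(2^{-j})$. Select the index $0$. Once $i$ is selected, select the least $j>i$, if there is one, for which
$$\omega_j\le\omega_i/2\qquad\text{and}\qquad2^j\omega_j\ge2^{i+1}\omega_i .$$
Put $\mu_j:=\omega_j$ for selected $j$, and $\mu_j:=0$ otherwise. Every term of the sum in (4.1) is at most $\omega(t)$. The nonzero terms at least double in the range $2^jt\le1$, and at least halve in the range $2^jt>1$. This gives the left inequality.

For the right one we may take $t=2^{-k}$. Let $i$ be the last selected index with $i\le k$. If $2^k\omega_k<2^{i+1}\omega_i$, the term with index $i$ suffices. Otherwise $k>i$, and the second selection condition holds at all indices from $k$ on. Since $\omega_j\to0$, there is a next selected index $j>k$. The index $j-1$ fails the first condition, so $\mu_j\ge\omega_{j-1}/2>\omega_i/4\ge\omega_k/4$. □

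For the rest of the paper, let
$$p:=\frac12+\alpha=\frac{1+\gamma}{2+\gamma},\qquad R:=1+\gamma=\frac p{1-p},\qquad\ell:=\ln R,\qquad\varphi(u):=R(u-u^p).$$
Then $0.68<p<0.69$ and $0.76<\ell<0.78$, and (1.2) is equivalent to $pR^p=\gamma$. Using $R/p=R+1=2+\gamma$ and $p/(2p-1)=R/\gamma$, we obtain
$$\varphi(R)=R^2-\gamma(2+\gamma)=1,\qquad\varphi'(u)\ge p\quad(u\ge1), \tag{4.2}$$
and
$$\begin{aligned}p\int_{1/R}^1z^{-p}\Big(\varphi\Big(\frac1z\Big)+\frac1z\Big)dz&=(R+1)(R^p-1)-\frac R\gamma(R^{2p}-R)\\&=\frac{R^2}\gamma-(2+\gamma)=\frac1\gamma=\frac p{2p-1}-1 .\end{aligned} \tag{4.3}$$

The following kernel is a continuous model for the off-diagonal part of our Gram matrix.

**Lemma 4.2**

Let $L$ be the symmetric kernel defined for $0<x<x'$ by
$$L(x,x'):=\begin{cases}p/x,&x'<Rx,\\-p/x',&x'\ge Rx.\end{cases}$$
The operator with kernel $L$ is bounded on $L_2(0,\infty)$, and $\langle Lz,z\rangle\ge-0.85\|z\|^2$.

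*Proof*

The isometry $z(x)\mapsto e^{u/2}z(e^u)$ turns the operator into convolution with the function equal to $pe^{|u|/2}$ for $|u|<\ell$ and to $-pe^{-|u|/2}$ for $|u|\ge\ell$. This function is integrable, and its Fourier transform is
$$\frac{2p\,A(\nu)}{1/4+\nu^2},\qquad A(\nu):=\sinh(\ell/2)\cos\nu\ell+2\nu\cosh(\ell/2)\sin\nu\ell-\frac12 .$$
We have $0.38<\sinh(\ell/2)<0.4$, $\cosh(\ell/2)<1.1$ and $2p<1.4$. By evenness we may assume that $w:=\nu\ell\ge0$.

If $w\le\pi/2$, then $\cos w+w\sin w\ge1$, and so
$$A(\nu)\ge\sinh(\ell/2)(\cos w+w\sin w)-1/2\ge-0.12 .$$
The transform is then at least $-0.68$.

If $\pi/2\le w\le\pi$, then $\nu>2$ and $A(\nu)\ge-0.9$. The transform is at least $-0.32$.

If $w\ge\pi$, then $\nu>4$ and $A(\nu)\ge-0.9-2.2\nu$. The transform is at least $-1.4(0.9/16+2.2/4)>-0.85$. □

**Lemma 4.3**

There are an absolute constant $\delta\in(0,1)$ and an absolute integer $N_*\ge3$ with the following property. Let $N\ge N_*$, let $(y_n)_{n\ge N}$ be a positive sequence with
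$$0\le\delta_n:=n(y_{n+1}/y_n-1)\le\delta,$$
and put $c_n:=y_nn^{-p}$. Then $(c_n)\in\ell_2$, and there is a Hilbert space $H_0$ with a Riesz basis $(g_n)_{n\ge N}$ of unit vectors such that
$$\frac1{10}\sum z_n^2\le\Big\|\sum z_ng_n\Big\|^2\le C\sum z_n^2, \tag{4.4}$$
and such that the vectors $v_n:=\sum_{k\ge n}c_kg_k$ satisfy
$$\langle v_n,g_n\rangle=c_n,\qquad|\langle v_n,g_k\rangle|<c_n\quad(k\ne n),\qquad\|v_n\|^2=\sum_{k\ge n}c_k^2 . \tag{4.5}$$

*Proof*

Let $\tau:=\delta+1/N_*$, which will be chosen small. The constants in this proof are absolute and do not depend on that choice. Put
$$\beta_n:=1-c_{n+1}/c_n,\qquad\tau_n:=1/n+\max\{\delta_i:\ \max(N,n/3)\le i\le n\}\le\tau .$$
Since $\beta_n=1-(1+1/n)^{-p}(1+\delta_n/n)$, we have
$$k\beta_k=p+O(\tau_n),\qquad c_k/c_n=(n/k)^p+O(\tau_n),\qquad\max(N,n/3)\le k\le n. \tag{4.6}$$
For small $\tau$ it follows that
$$0.6\le n\beta_n\le0.7,\qquad c_n/c_k\le(k/n)^{0.6}\quad(N\le k\le n). \tag{4.7}$$
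In particular, $(c_n)$ is decreasing and square summable.

For $N\le k<n$, define
$$Q(k,n):=\frac{\beta_k}{c_n}\sum_{k<i<n}c_i,\qquad b(k,n):=\Big(1-\frac1k\Big)c_n\min\big(1,Q(k,n)\big),$$
and
$$\Gamma(k,n):=\Gamma(n,k):=\frac{b(k,n+1)-b(k,n)}{c_n}.$$
Let $\Gamma(n,n):=1$ for all $n\ge N$. When $n$ increases by one, $c_n$ changes by $-\beta_nc_n$ and $c_nQ(k,n)$ changes by $\beta_kc_n$. The change in their minimum lies between these two numbers. Hence
$$-(1-1/k)\beta_n\le\Gamma(k,n)\le(1-1/k)\beta_k,\qquad k<n. \tag{4.8}$$
Since $Q(k,n)$ increases with $n$, there is equality on the left if $Q(k,n)\ge1$, and on the right if $Q(k,n+1)\le1$.

If $n\ge3k$, then $Q(k,n)\ge0.6(2k-1)/k\ge1$. If $k<n<3k$, then (4.6) and comparison of the sum with an integral show that both $Q(k,n)$ and $Q(k,n+1)$ equal
$$\frac pk\int_k^n(n/x)^p\,dx+O(\tau_n)=\varphi(n/k)+O(\tau_n). \tag{4.9}$$
By (4.2), there is therefore an absolute constant $C_0$ such that
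$$\frac nk<R-C_0\tau_n\ \Longrightarrow\ Q(k,n+1)\le1,\qquad\frac nk>R+C_0\tau_n\ \Longrightarrow\ Q(k,n)\ge1 . \tag{4.10}$$

For $x,x'\ge N$, let $\tilde L(x,x'):=\Gamma(\lfloor x\rfloor,\lfloor x'\rfloor)$ if the integer parts differ, and $\tilde L(x,x'):=0$ otherwise. Put $u:=|\ln(x'/x)|$. By (4.6), (4.10) and the cases of equality in (4.8),
$$\sqrt{xx'}\,|\tilde L(x,x')-L(x,x')|\le C\tau e^{-u/2}$$
unless $u\le C\tau$ or $|u-\ell|\le C\tau$. In these exceptional cases the left side is at most $C$, by (4.7) and (4.8). So, after the change of variables used in lemma 4.2, $|\tilde L-L|$ is dominated by a convolution kernel with $L_1$-norm at most $C\tau$. Thus $\tilde L-L$ has norm at most $C\tau$ on $L_2(N,\infty)$.

We now fix $\delta$ and $N_*$ so that (4.7) holds and this norm is at most $0.05$. Applying lemma 4.2 to the function equal to $z_n$ on $[n,n+1)$, $n\ge N$, and to zero elsewhere, we get
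$$0.1\sum z_n^2\le\sum_{k,n}\Gamma(k,n)z_kz_n\le C\sum z_n^2$$
for all finitely supported $(z_n)$. Hence $\Gamma$ is the Gram matrix of a Riesz basis satisfying (4.4).

It remains to check (4.5). For $k<n$, the sum defining $\langle v_n,g_k\rangle$ telescopes:
$$\langle v_n,g_k\rangle=\sum_{i\ge n}c_i\Gamma(k,i)=-b(k,n)\in(-c_n,0]. \tag{4.11}$$
In particular $\langle v_{n+1},g_n\rangle=-b(n,n+1)=0$. This gives the first and third relations in (4.5). For $k>n$ we have
$$\langle v_n,g_k\rangle=c_k+\sum_{i=n}^{k-1}c_i\Gamma(i,k).$$
By (4.8), this is strictly less than $c_k+\sum_{i=n}^{k-1}\beta_ic_i=c_n$. It is at least $c_k-\beta_k(k-n)c_n$, which exceeds $-c_n$. □

In the next two lemmas we keep the notation of lemma 4.3 and its proof. The regularity of $v_N$ will be read from the sequence $\xi=(\xi_n)_{n\ge0}$ defined by
$$X_n:=\frac{\langle v_N,v_n\rangle}{c_n},\quad\xi_n:=X_{n+1}-X_n\quad(n\ge N),\qquad\xi_n:=\frac{X_N}N\quad(0\le n<N).$$
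Because of (4.3), the main term of $\xi_n$ cancels.

**Lemma 4.4**

Let $d_k:=\delta_kc_k$. Then $|\xi_n|\le Cc_N$ for $n<3N$, and
$$|\xi_n|\le C\Big(\frac{c_n}n+\max_{n/3\le k\le n}d_k+n^{-0.4}\sum_{k\ge n}k^{-0.6}d_k\Big),\qquad n\ge3N. \tag{4.12}$$

*Proof*

By (4.5) and (4.7), $\|v_n\|^2\le Cnc_n^2$. This settles the case $n<N$. For $n\ge N$ we have $c_{n+1}\xi_n=\langle v_N,\beta_nv_n-c_ng_n\rangle$. Substituting $v_N=v_n+\sum_{k=N}^{n-1}c_kg_k$ and using (4.11), we get
$$c_{n+1}\xi_n=\beta_n\|v_n\|^2-c_n^2-\sum_{k=N}^{n-1}W_k,\qquad W_k:=c_k\big(\beta_nb(k,n)+c_n\Gamma(k,n)\big). \tag{4.13}$$
If $Q(k,n)\ge1$, and in particular if $k\le n/3$, then $W_k=0$. For all other $k$, (4.6)–(4.8) give $|W_k|\le Cc_n^2/n$. Since $c_{n+1}\ge c_n/2$, it follows that $|\xi_n|\le Cc_n$. This proves the first assertion.

Now let $n\ge3N$. If $n/k>R+C_0\tau_n$, then $W_k=0$ by (4.10). If $n/k<R-C_0\tau_n$, then (4.6), (4.9) and (4.10) give
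$$W_k=\Big(1-\frac1k\Big)c_kc_n\big(\beta_nQ(k,n)+\beta_k\big)=\frac{c_n^2}n\Big[p\Big(\frac nk\Big)^p\Big(\varphi\Big(\frac nk\Big)+\frac nk\Big)+O(\tau_n)\Big].$$
Only $O(n\tau_n)$ indices $k$ belong to neither case. Thus the sum in (4.13) is, up to an error $O(\tau_nc_n^2)$, equal to $c_n^2$ times a Riemann sum for the left side of (4.3). Therefore
$$\sum_{k=N}^{n-1}W_k=c_n^2\Big(\frac p{2p-1}-1+O(\tau_n)\Big).$$

On the other hand, $y_{k+1}^2-y_k^2\le3\delta_ky_k^2/k$, and so
$$\begin{aligned}\|v_n\|^2&=y_n^2\sum_{i\ge n}i^{-2p}+\sum_{k\ge n}(y_{k+1}^2-y_k^2)\sum_{i>k}i^{-2p}\\&=\frac{nc_n^2}{2p-1}+O\Big(c_n^2+\sum_{k\ge n}d_kc_k\Big).\end{aligned}$$
Since $n\beta_n=p+O(\tau_n)$, the main terms in (4.13) cancel, and we are left with
$$|\xi_n|\le C\tau_nc_n+\frac Cn\sum_{k\ge n}d_k\frac{c_k}{c_n}.$$
The monotonicity of $(c_k)$ and (4.7) now give (4.12). □

**Lemma 4.5**

There are a dictionary $\mathcal D$ with dense span in $H_0\oplus\ell_2$ and a linear operator $U:\ell_2\to H_0$ with the following properties.

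(i) $\sum_{g\in\mathcal D}\langle h,g\rangle^2\le C\|h\|^2$ for all $h$.

(ii) $v_N-G_m(v_N)=v_{N+m}$ for all $m\ge0$.

(iii) $U\xi=v_N$, and for all $z$ we have $\|Uz\|\le10\|z\|_{\ell_2}$ and $|Uz|_{\mathcal A_1}\le10\|z\|_{\ell_1}$.

*Proof*

For $z=(z_k)_{k\ge0}\in\ell_2$, let $Z_n:=\sum_{k<n}z_k$. By Hardy's inequality and (4.7), the sequence
$$\frac{c_nZ_n-c_{n+1}Z_{n+1}}{c_n}=\beta_nZ_n-(1-\beta_n)z_n,\qquad n\ge N,$$
has $\ell_2$-norm at most $3\|z\|_{\ell_2}$. By (4.4), there is a unique $Uz\in H_0$ whose inner products with the $g_n$ are these numbers, and $\|Uz\|\le3\sqrt{10}\,\|z\|_{\ell_2}$. Since $c_k|Z_k|\le c_k\sqrt k\,\|z\|_{\ell_2}\to0$, telescoping gives
$$\langle Uz,v_n\rangle=c_nZ_n,\qquad n\ge N. \tag{4.14}$$
We saw in the proof of lemma 4.4 that $|\xi_n|\le Cc_n$ for $n\ge N$, so $\xi\in\ell_2$. For $z=\xi$, the right side of (4.14) is $c_nX_n=\langle v_N,v_n\rangle$. The span of the $v_n$ is dense in $H_0$, and hence $U\xi=v_N$.

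Let $(e_k)_{k\ge0}$ be the standard basis of $\ell_2$, and put $u_k:=Ue_k/10$. Then $\|u_k\|<1$. We let $\mathcal D$ consist of the vectors
$$(\pm g_n,0),\quad n\ge N,\qquad\text{and}\qquad\big(\pm u_k,\ \pm(1-\|u_k\|^2)^{1/2}e_k\big),\quad k\ge0,$$
with all choices of signs. Its span is dense. Property (i) follows from (4.4) and the boundedness of $U$. Each $u_k$ is the midpoint of two elements of $\mathcal D$, which completes the proof of (iii).

Finally, (4.14) gives $|\langle u_k,v_n\rangle|\le c_n/10$. By (4.5), $g_n$ is then the unique maximizer for $v_n$, and the next residual is $v_{n+1}$. This proves (ii). □

*Proof of theorem 1.2*

The upper bound for the error will follow from theorem 1.1 once we know that $K(f,t)\le C\omega(t)$. Take $(\mu_j)$ from lemma 4.1 and put
$$w_j:=4^{j\alpha}\mu_j,\qquad Y_j:=w_0+\dots+w_j,\qquad Y_{-1}:=0,\qquad N_j:=4^jN_* .$$
Call $j$ *initial* if $w_j>\delta Y_{j-1}/2$. The index $0$ is initial. We divide the nonnegative integers into intervals $I$, each of which starts with an initial index and contains no other. There may be a last interval, which is then infinite.

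*The first step.* Fix one interval $I$, with first element $i$, and let $N:=N_i$. Define $y_n$ by $y_{N_j}:=Y_j$ for $j\in I$ and by linear interpolation between these nodes. If $I$ is finite, we keep $y_n$ constant after the last node.

If $j\in I$, $j>i$ and $N_{j-1}\le k<N_j$, then $k(y_{k+1}-y_k)\le\frac43w_j$ and $y_k\ge Y_{j-1}$. Since $j$ is not initial and $p-\alpha=1/2$, we obtain
$$\delta_k\le\delta,\qquad d_k\le\tfrac43w_jk^{-p}\le C2^{-j}\mu_j .$$
All other $\delta_k$ vanish. Since $i$ is initial, $Y_i\le(1+2/\delta)w_i$, and so $c_N\le C2^{-i}\mu_i$.

Lemmas 4.3–4.5 therefore apply. Let $f^I:=v_N$, with the dictionary of lemma 4.5. By (4.7), $c_n/n\le c_N(N/n)^{1.6}$. Lemma 4.4 now gives
$$|\xi_n|\le C\sum_{j\in I}\zeta^j_n,\qquad\zeta_n^j:=2^{-j}\mu_j\min\Big\{\Big(\frac{N_j}{n+1}\Big)^{0.4},\Big(\frac{N_j}{n+1}\Big)^{1.6}\Big\},\qquad n\ge0 .$$
Indeed, $\zeta^i$ accounts for the range $n<3N$ and for the first term in (4.12). The block $N_{j-1}\le k<N_j$ contributes to the second term only if $n<3N_j$. It contributes to the third only if $n<N_j$, and then by at most $C2^{-j}\mu_j(N_j/n)^{0.4}$.

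We have $\|\zeta^j\|_{\ell_2}\le C\mu_j$ and $\|\zeta^j\|_{\ell_1}\le C2^j\mu_j$. Given $t$, write $\xi=\xi'+\xi''$, where $|\xi'|$ is dominated by $C$ times the sum of the $\zeta^j$ with $2^jt\le1$, and $|\xi''|$ by $C$ times the sum of the others. Taking $h=U\xi'$, we conclude from lemma 4.5(iii) that
$$K(f^I,t)\le C\sum_{j\in I}\mu_j\min(1,2^jt). \tag{4.15}$$

If $j\in I$ and $m\le4^j$, then $N+m\le2N_j$. By lemma 4.5(ii) and (4.5),
$$\|f^I-G_m(f^I)\|\ge Y_j\Big(\sum_{k\ge2N_j}k^{-2p}\Big)^{1/2}\ge C^{-1}4^{-j\alpha}Y_j . \tag{4.16}$$

*The second step.* For each $j$ with $\mu_j>0$, take the Euclidean space of dimension $2\cdot4^j$, with the dictionary consisting of the coordinate vectors and their negatives. Let $f^{(j)}$ be the vector of norm $\mu_j$ whose coordinates are equal and positive. Then
$$K(f^{(j)},t)=\mu_j\min(1,\sqrt2\,2^jt),\qquad\|f^{(j)}-G_m(f^{(j)})\|\ge\mu_j/\sqrt2\quad(m\le4^j). \tag{4.17}$$
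To verify the first formula, average a competitor $h$ over all permutations of the coordinates. This reduces the infimum to multiples of $f^{(j)}$.

*The third step.* Let $H$ be the orthogonal sum of all the spaces built in the first two steps. It is separable and infinite dimensional. Let $\mathcal D$ be the union of their dictionaries, and put
$$f:=\sum_If^I+\sum_{\mu_j>0}f^{(j)} .$$
This series converges absolutely, because $\|f^I\|=K(f^I,1)$ and $\sum\mu_j<\infty$. The span of $\mathcal D$ is dense. Property (i) of lemma 4.5 persists for $\mathcal D$, so a maximizer exists for every element of $H$.

The functional $K(\cdot,t)$ is subadditive and continuous on $H$. Hence (4.15), (4.17) and (4.1) give $K(f,t)\le C\omega(t)$. The orthogonal projection onto a summand increases neither $\|\cdot\|$ nor $|\cdot|_{\mathcal A_1}$. Hence
$$K(f,t)\ge\sup_jK(f^{(j)},t)\ge C^{-1}\omega(t).$$

Each step of the algorithm for $f$ changes only one component, and acts there as a step of the algorithm for that component. After $m$ steps, no component has received more than $m$ steps. If $4^{j-1}<m\le4^j$, it follows from (4.16) and (4.17) that
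$$\|f-G_m(f)\|\ge C^{-1}\Big(4^{-j\alpha}Y_j+\sup_{k>j}\mu_k\Big).$$
On the other hand, (4.1), (3.1) and the geometric decay of the nonzero $\mu_k$ give
$$\Omega_m(\omega)\le C\sum_k\mu_k\min\big(1,4^{(k-j)\alpha}\big)\le C\Big(4^{-j\alpha}Y_j+\sup_{k>j}\mu_k\Big).$$
The last two inequalities complete the proof. □

**Remark**

The estimate (1.6) is sharp for every $\varepsilon>0$ as well. Enlarge the space by a unit vector $z$ orthogonal to $H$, keep the dictionary, and replace $f$ by $\tilde f:=f+\varepsilon z$. Then $K_\varepsilon(\tilde f,t)=K(f,t)$ and $\|\tilde f-G_m(\tilde f)\|^2=\varepsilon^2+\|f-G_m(f)\|^2$.

The criterion (1.7) follows from theorems 1.1 and 1.2, since it is equivalent to the boundedness of $m^\alpha\Omega_m(\omega)$. We finish by showing that theorems 3.3 and 3.4 cannot be improved.

**Theorem 4.6**

Let $H$ be separable and infinite dimensional, $0<r<1/2$ and $0<q\le\infty$. Then, with constants depending only on $r$ and $q$,
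$$\sup_{\mathcal D}\ \sup_{|f|_{\mathcal B^r_q}\le1}\|f-G_m(f)\|\asymp\rho_m(r,q).$$
If $r\ge\alpha$, then (3.4) fails for some dictionary.

*Proof*

The upper bound is theorem 3.3. For the lower bound, let $4^{j-1}<m\le4^j$ and apply theorem 1.2 to
$$\omega(t):=\begin{cases}4^{-jr}\min(1,2^jt),&r<\alpha,\\(j+1)^{-1/q}\,t^{2\alpha}\min(1,2^jt)^{1-2\alpha},&r=\alpha,\ q>1,\\t,&\text{otherwise.}\end{cases}$$
In each case $\omega$ is a modulus, and the sequence $(4^{ir}\omega(2^{-i}))_{i\ge0}$ is bounded in $\ell_q$ independently of $j$. By (3.2), $\Omega_m(\omega)\asymp\rho_m(r,q)$. Rescaling $f$ gives the first assertion.

For the second, the modulus $\omega(t)=t$ yields an $f\in\mathcal B^r_q(\mathcal D)$ with $\|f-G_m(f)\|\asymp m^{-\alpha}$. This violates (3.4) whenever $r\ge\alpha$, except when $r=\alpha$ and $q=\infty$. In that case the modulus $\omega(t)=t^{2\alpha}$ yields an $f\in\mathcal B^\alpha_\infty(\mathcal D)$ with $\|f-G_m(f)\|\asymp m^{-\alpha}\ln(m+1)$. □
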